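# Efficiency bounds for τ-estimates in the multivariate linear model under remote outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A τ-estimate of regression can have breakdown point 0.5 and Gaussian efficiency arbitrarily close to one. We show that this efficiency cannot be kept uniformly in the fraction of gross outliers. The errors are normal, and a fraction ε of them have a variance that tends to infinity. Efficiency is computed from the influence function, relative to least squares on the good observations. The loss functions are bounded, monotone and differentiable, and satisfy the condition of Yohai and Zamar. For one response we find the exact supremum of the efficiency for every ε below the breakdown point. With breakdown point 0.5 and ε = 1/6 it is about 0.71. If the Gaussian efficiency tends to one, the worst efficiency over ε is in the limit at most Hössjer's bound 0.33 for S-estimates. For $q\ge2$ responses, the smallest worst-case loss of efficiency over $\varepsilon<\varepsilon_0$ is $\Pr(\chi^2_{q+2}>q/\varepsilon_0)$, up to a factor polynomial in $q/\varepsilon_0$, and S-estimates already attain this rate.

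*AMS subject classification:* 62F35; 62H12; 62J05

*Keywords:* Multivariate regression; τ-estimates; Efficiency bound; Contaminated normal distribution

## 1. Introduction

Consider the multivariate linear model (MLM)

$$y_i=B_0'x_i+u_i,\qquad 1\le i\le n,\tag{1.1}$$

with $q$ responses and $p$ predictors. The pairs $(x_i,u_i)$ are i.i.d., $x_i$ is independent of $u_i$, and $E(xx')$ is finite and nonsingular. The errors follow the contaminated normal distribution of Tukey [10],

$$(1-\varepsilon)N_q(0,\Sigma_0)+\varepsilon N_q(0,k^2\Sigma_0).\tag{1.2}$$

When $k$ is large the outliers are easy to recognize, and one expects a good robust estimate to be almost as accurate as least squares on the remaining observations.

The S-estimates of Rousseeuw and Yohai [9] minimize an M-scale of the residuals. Hössjer [3] proved that for $q=1$ and breakdown point 0.5 their Gaussian efficiency is at most 0.33. The τ-estimates of Yohai and Zamar [12] use a second loss function and escape this bound. Lopuhaä [6] extended them to location and scatter, and García Ben, Martínez and Yohai [2] to the MLM. The latter authors give the asymptotic covariance for unimodal elliptical errors, which include (1.2). They tune the estimate at $\varepsilon=0$, and in their data example they judge it by its closeness to least squares with the outliers removed.

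Other work on τ-estimates treats their maximum bias [1] and their behavior in high dimension [8]. Klooster and Nielsen [4] compare M-estimates of location under remote contamination with the mean of the good observations. We know of no upper bound on the efficiency of the whole class of τ-estimates.

In this paper we obtain such bounds, with matching constructions. The mechanism is that remote outliers, although they receive no weight, push the weights of the good observations towards those of the S-estimate. For example, for $q=1$ the bisquare τ-estimate with nominal efficiency 0.95 has efficiency 0.56 at $\varepsilon=0.1$. The best possible value there is about 0.73.

Section 2 gives a formula for the efficiency. Section 3 optimizes the second loss function for a given first one, under a support condition. Section 4 optimizes both for $q=1$. Section 5 treats $q\ge2$ with $\varepsilon$ unknown, and Section 6 gives numerical values. All proofs are in the Appendix.

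## 2. Efficiency of τ-estimates under remote outliers

Fix $0<\eta\le1/2$ and loss functions $\rho_1,\rho_2$ with derivatives $\psi_1,\psi_2$. Let $d_i$ be the Mahalanobis norm of $y_i-B'x_i$ with respect to $\Sigma$, and define $s$ and $\tau$ by

$$\frac1n\sum_{i=1}^n\rho_1(d_i/s)=\eta,\qquad \tau^2=\frac{s^2}{n}\sum_{i=1}^n\rho_2(d_i/s).$$

The τ-estimate $(\widetilde B,\widetilde\Sigma)$ minimizes $\det\Sigma$ subject to a fixed value of $\tau$. We assume throughout:

(A1) Each $\rho_i$ is nondecreasing and continuously differentiable on $[0,\infty)$, with $\rho_i(0)=0$, $\sup\rho_i=1$ and $v\psi_i(v)\to0$ as $v\to\infty$.

(A2) $2\rho_2(v)-v\psi_2(v)\ge0$ for all $v$.

After normalization, these conditions are weaker than those used for the asymptotic theory in [2]. Rescaling the arguments of both $\rho_i$ by a common factor does not change $\widetilde B$. Breakdown point 0.5 corresponds to $\eta=1/2$.

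Define the weight functions $w_i(t)=\frac{d}{dt}\rho_i(\sqrt t)$, which are probability densities on $(0,\infty)$. We call $\rho_i$ *smooth* if $w_i$ is infinitely differentiable on $[0,\infty)$, has bounded support, and is strictly decreasing where it is positive. Smooth functions satisfy all the conditions placed on loss functions in [2].

Let $d=(u'\Sigma_0^{-1}u)^{1/2}$, let $s_0$ solve $E\rho_1(d/s_0)=\eta$, and put $\psi^*=C\psi_1+D\psi_2$, where

$$C=E[2\rho_2(d/s_0)-(d/s_0)\psi_2(d/s_0)],\qquad D=E[(d/s_0)\psi_1(d/s_0)].$$

By Theorem 3 and formula (5.2) of [2], the influence function of $\widetilde B$ has covariance $\sigma^2\,\Sigma_0\otimes E(xx')^{-1}$. Under (1.2), with $v^2\sim\chi^2_q$,

$$\sigma^2=q\,\frac{(1-\varepsilon)E\psi^{*2}(v/s_0)+\varepsilon E\psi^{*2}(kv/s_0)}{\{(1-\varepsilon)E[v\psi^*(v/s_0)]+\varepsilon k^{-1}E[v\psi^*(kv/s_0)]\}^2}.\tag{2.1}$$

We have rewritten the denominator using the integration by parts $E[(q-1)\psi(av)/(av)+\psi'(av)]=E[v\psi(av)]/a$. In this form it makes sense under A1.

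Asymptotic normality with this covariance is proved under regularity conditions in [12] for $q=1$ and in [6] for location. It is derived heuristically in [2] for the MLM. Our theorems are statements about (2.1).

Least squares on the good observations has $\sigma^2=1/(1-\varepsilon)$. We therefore define

$$\operatorname{eff}_\tau(\varepsilon)=\lim_{k\to\infty}\frac1{(1-\varepsilon)\sigma^2},\qquad 0\le\varepsilon<\eta .$$

Replacing $\psi^*$ by $\psi_1$ gives the efficiency $\operatorname{eff}_S(\varepsilon)$ of the S-estimate based on $\rho_1$.

Let $h$ and $G$ be the density and survival function of $\chi^2_q$. Let $\nu(t)=th(t)/q$ and $L$ be the density and distribution function of $\chi^2_{q+2}$. Integrals without limits are over $(0,\infty)$. Put

$$\langle w\rangle=\int w\nu,\qquad m(t)=\int_0^tG=qL(t)+tG(t),\qquad \alpha=\frac{\varepsilon}{1-\varepsilon},\qquad b=\frac{\eta-\varepsilon}{1-\varepsilon}.$$

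The functions $P(z)=E\rho_1(v\sqrt z)$ and $Q(z)=E\rho_2(v\sqrt z)$ increase strictly from 0 to 1. Write $\eta_2=Q(P^{-1}(\eta))$.

**Theorem 1.** *Assume A1–A2 and $0\le\varepsilon<\eta$. Let $z=P^{-1}(b)$ and*

$$\theta=1-\frac{zQ'(z)}{Q(z)+\alpha},\qquad f(t)=\frac{\theta q\,w_1(zt)}{P'(z)},\qquad g(t)=\frac{qz\,w_2(zt)}{Q(z)+\alpha}.$$

*Then $\operatorname{eff}_\tau(\varepsilon)=1/\langle(f+g)^2\rangle$, $\operatorname{eff}_S(\varepsilon)=\langle w_1(z\,\cdot)\rangle^2/\langle w_1(z\,\cdot)^2\rangle$, and*

$$\langle f\rangle=\theta,\qquad\langle g\rangle=1-\theta,\qquad\int f\,(G-b)=0,\qquad\int g\,(G+\alpha)=q.\tag{2.2}$$

*Moreover $\theta\ge\varepsilon$, and for $\varepsilon>0$*

$$\operatorname{eff}_\tau(\varepsilon)\le(1+\eta_2/\alpha)^2\operatorname{eff}_S(\varepsilon).\tag{2.3}$$

**Remark.** In [2] high efficiency is obtained by fixing $\rho_1$ and increasing the tuning constant of $\rho_2$. Then $\eta_2\to0$, so by (2.3) the gain over the S-estimate disappears in the limit at every $\varepsilon>0$.

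## 3. The best choice of $\rho_2$

Fix $0<\varepsilon<\eta$. For $0<H<1$ define

$$\mu=\min_{t:\,L(t)>H}\frac{m(t)+\alpha t}{q\,(L(t)-H)},\tag{3.1}$$

and let $t_*$ be the minimizer, which is unique (Lemma A.2). Put

$$M=\frac{G+\alpha}{q\nu},\qquad g_a(t)=\bigl(a-M(\max(t,t_*))\bigr)_+,$$

$$\Psi_{q,\varepsilon}(H)=\inf_{a\ge\mu}\frac{\mu H(2a-\mu)+\langle g_a^2\rangle}{(a-1)^2}.\tag{3.2}$$

Given $\rho_1$, take $H=\operatorname{eff}_S(\varepsilon)$ and $\omega=Hf/\theta$. This function does not depend on $\rho_2$, and $\langle\omega\rangle=\langle\omega^2\rangle=H$. In this section we use two more assumptions. The first implies A2.

(A3) $w_2$ is nonincreasing.

(A4) The function $\Lambda(t)=q\int_0^t(1-\omega)\nu\big/(m(t)+\alpha t)$ attains its maximum at a point beyond which $\omega$ vanishes.

**Theorem 2.** *Let $q\ge1$ and $0<\varepsilon<\eta$, and let $\rho_1$ satisfy A1 and A4. Then the supremum of $\operatorname{eff}_\tau(\varepsilon)$ over all $\rho_2$ satisfying A1 and A3 is*

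$$\Psi_{q,\varepsilon}(\operatorname{eff}_S(\varepsilon))<1.$$

*It is approached by smooth functions $\rho_2$. If $w_1$ is nonincreasing with bounded support, A4 holds for all sufficiently small $\varepsilon$.*

The optimal second weight is one of the functions $g_a$. Its descending part resembles that of the optimal ψ-function of Yohai and Zamar [13], which solves a different problem.

## 4. The best τ-estimate for one response

Let $q=1$. For $0<b<1$ put $U=(G-b)/\nu$ and

$$H_b=\min_{\xi\ge0}\langle(1+\xi U)_+^2\rangle.\tag{4.1}$$

This is the bound of Hössjer [3] on the Gaussian efficiency of an S-estimate with $E\rho_1=b$; in particular $H_{1/2}\approx0.329$. The next theorem is its counterpart for τ-estimates. It needs neither A3 nor A4.

**Theorem 3.** *Let $q=1$, $0<\varepsilon<\eta$ and $b=(\eta-\varepsilon)/(1-\varepsilon)$. The supremum of $\operatorname{eff}_\tau(\varepsilon)$ over all pairs $(\rho_1,\rho_2)$ satisfying A1–A2 is*

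$$\Psi_{1,\varepsilon}(H_b)<1.$$

*It is approached by smooth pairs.*

This bound applies even if the loss functions are chosen with knowledge of $\varepsilon$. Insisting on very high efficiency at $\varepsilon=0$ costs more.

**Theorem 4.** *Let $q=1$ and assume A1–A2. If $\operatorname{eff}_\tau(0)>H_\beta$ for some $0<\beta\le\eta$, then*

$$\operatorname{eff}_\tau(\varepsilon)\le(1+\beta/\alpha)^2H_b,\qquad 0<\varepsilon<\eta.$$

*Consequently, along any sequence of such pairs with $\operatorname{eff}_\tau(0)\to1$, and for every $0<\varepsilon_0\le\eta$,*

$$\limsup\ \inf_{0\le\varepsilon<\varepsilon_0}\operatorname{eff}_\tau(\varepsilon)\le H_\eta .$$

## 5. Guaranteed efficiency for several responses

When $q\ge2$, a steep rise of $\rho_1$ near the origin can absorb the constraint $\int f(G-b)=0$ at almost no cost in variance. A bound for all pairs must therefore use the fact that one pair has to serve for different values of $\varepsilon$. Define the smallest worst-case loss

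$$\ell_q(\varepsilon_0)=\inf_{\rho_1,\rho_2}\ \sup_{0\le\varepsilon<\varepsilon_0}\bigl(1-\operatorname{eff}_\tau(\varepsilon)\bigr),$$

where the infimum is over all pairs satisfying A1–A2.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all $q\ge2$ and $0<\varepsilon_0\le\eta\le1/2$, with $T=q/\varepsilon_0$,*

$$c_0T^{-9}\Pr(\chi^2_{q+2}>T)\le\ell_q(\varepsilon_0)\le11\Pr(\chi^2_{q+2}>T).$$

*The upper bound holds even if the infimum is restricted to smooth pairs with $\rho_1=\rho_2$, that is, to S-estimates.*

Since $T\ge2q$, the probability is exponentially small in $T$, so the theorem determines the exponential rate.

**Corollary.** *For fixed $q\ge2$, $\varepsilon_0\log\ell_q(\varepsilon_0)\to-q/2$ as $\varepsilon_0\to0$. For $\eta=1/2$, $\ell_q(1/2)^{1/q}\to\sqrt{2/e}$ as $q\to\infty$.*

We do not determine $\ell_q$ exactly, and the lower bound is not numerically informative for small $q$.

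**Remark.** These bounds do not follow from high breakdown alone. For the MM-estimates of Yohai [11], extended to the MLM in [5,7], formula (2.1) holds with $\psi^*=\psi_2$. With the bisquare, the weight is $w(t)=(1-zt/c^2)_+^2$, where $z\le P^{-1}(\eta)$. The efficiency is $\langle w\rangle^2/\langle w^2\rangle\ge\langle w\rangle$, which tends to one as $c\to\infty$, uniformly in $\varepsilon<\eta$.

## 6. Numerical results

Table 1 gives rounded numerical evaluations of the formulas above. The bisquare estimates use the tuning constants 1.55 and 6.04 from [2].

**Table 1.** Efficiency under remote outliers for $q=1$ and $\eta=1/2$

| $\varepsilon$ | 0 | 0.05 | 0.10 | 1/6 | 0.25 |
|---|---|---|---|---|---|
| Bisquare S-estimate | 0.29 | 0.33 | 0.38 | 0.46 | 0.59 |
| Supremum over S-estimates | 0.33 | 0.37 | 0.42 | 0.51 | 0.63 |
| Bisquare τ-estimate | 0.95 | 0.65 | 0.56 | 0.56 | 0.64 |
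| Supremum over τ-estimates | 1 | 0.82 | 0.73 | 0.71 | 0.75 |

For $\varepsilon=1/6$ we have $\alpha=0.2$ and $b=0.4$. The minimum in (4.1) is $H_b\approx0.505$, at $\xi\approx0.347$. Then $t_*\approx6.63$ and $\mu\approx5.63$, and (3.2) is about 0.707, at $a\approx7.6$.

For $q=2$, $\varepsilon=1/6$ and the bisquare $\rho_1$, we find $\operatorname{eff}_S\approx0.74$. The function $\omega$ vanishes beyond $t\approx10.3$ and $\Lambda$ is largest near $t=11$, so A4 holds numerically. The bisquare τ-estimate with nominal efficiency 0.95 has efficiency about 0.84, and the supremum in Theorem 2 is about 0.89.

## Appendix

### A.1. Theorem 1

**Proof of Theorem 1.** The functions $P$ and $Q$ are infinitely differentiable on $(0,\infty)$. We have

$$P(z)=z\int w_1(zt)G(t)\,dt,\qquad P'(z)=q\langle w_1(z\,\cdot)\rangle,\tag{A.1}$$

and likewise for $Q$. Together with $\int w_i=1$, this gives (2.2).

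The number $z_k=s_0^{-2}$ solves $(1-\varepsilon)P(z_k)+\varepsilon P(k^2z_k)=\eta$, so by monotonicity $z_k\to z$. The functions $\psi_i(v)$ and $v\psi_i(v)$ are bounded and vanish at infinity. By dominated convergence, the terms of (2.1) containing $kv$ tend to zero, and

$$C\to2(1-\varepsilon)\bigl(Q(z)-zQ'(z)+\alpha\bigr),\qquad D\to2(1-\varepsilon)zP'(z).$$

Since $\psi_i(v)=2vw_i(v^2)$, the limit of $\psi^*(v/s_0)$ is a positive multiple of $v\,(f+g)(v^2)$. The identity $E[v^2w(v^2)]=q\langle w\rangle$ now gives both efficiency formulas.

By A2, $zQ'(z)\le Q(z)$. Also $Q(z)\le\eta_2\le1$. Hence $\theta\ge\alpha/(\eta_2+\alpha)\ge\varepsilon$. Finally, $\langle(f+g)^2\rangle\ge\langle f^2\rangle=\theta^2/\operatorname{eff}_S(\varepsilon)$, which proves (2.3). □

### A.2. Theorem 2

Lemmas A.1–A.3 are used for both Theorems 2 and 3. Let $\mathcal X=L^1(dt)\cap L^2(t^{q/2}dt)$. Every nonnegative nonincreasing function in $\mathcal X$ with bounded support is a limit in $\mathcal X$ of multiples of weights of smooth loss functions. To see this, truncate its height, mollify, and add a small strictly decreasing term.

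**Lemma A.1.** *Let $f,g\in\mathcal X$ be nonnegative and nonzero, with $\int f(G-b)=0$ and $\int g(G+\alpha)=q\langle f+g\rangle$. Suppose that $w_1\to f/\int f$ and $w_2\to g/\int g$ in $\mathcal X$, along a sequence of pairs satisfying A1–A2. Then $\operatorname{eff}_\tau(\varepsilon)\to\langle f+g\rangle^2/\langle(f+g)^2\rangle$.*

**Proof.** The functions $P$ and $Q$ converge uniformly. The limit of $P$ is strictly increasing and equals $b$ at 1, so $z\to1$. For $z$ near 1, $\nu(t/z)/z$ is bounded by a constant times $t^{q/2}$. Hence all the integrals in Theorem 1 converge.

The two limiting weights are multiples of $f$ and $g$ that satisfy (2.2). The last equation in (2.2) shows that the second multiplier is $1/\langle f+g\rangle$. The first two equations then give the same value for the first multiplier. □

**Lemma A.2.** *We have $\mu>1$. The function $r_0=(M-\mu)\nu$ is strictly decreasing on $(0,q+2/\mu]$ and strictly increasing afterwards. The minimizer $t_*$ is unique, $t_*\ge q+2/\mu$, $M(t_*)=\mu$, and $M$ increases to infinity on $[t_*,\infty)$.*

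**Proof.** The ratio in (3.1) exceeds one because $qL\le m$, and it tends to infinity at both ends of its range. The shape of $r_0$ follows from

$$r_0'(t)=-\frac{h(t)}q\Bigl(1+\frac{\mu(q-t)}2\Bigr).$$

The function $(m(t)+\alpha t)/q-\mu(L(t)-H)$ is nonnegative, vanishes at $t_*$, and has derivative $r_0$. Thus $r_0(t_*)=0$ and $r_0'(t_*)\ge0$. So $t_*$ is the only zero of $r_0$ in $[q+2/\mu,\infty)$, and $M>\mu$ beyond it. There $tM'(t)=M(t)(t-q)/2-1>0$, and $M\to\infty$ because $\alpha>0$. □

**Lemma A.3.** *Let $\omega\ge0$ satisfy $\langle\omega\rangle=\langle\omega^2\rangle=H\in(0,1)$ and A4. Put $r=r_0+\mu\omega\nu$ and $W_a=\mu\omega+g_a$ for $a\ge\mu$.*

(a) *The function $\omega$ vanishes beyond $t_*$, and $\int_0^tr\ge0$ for all $t$, with equality at $t_*$. Also $\langle W_a\omega\rangle=a\langle\omega\rangle$.*

(b) *Suppose that $f,g\ge0$ satisfy (2.2), that $\int_0^{t_*}rg\ge0$, and that $\langle W_af\rangle\ge a\langle f\rangle$ for all $a\ge\mu$. Then $1/\langle(f+g)^2\rangle\le\Psi_{q,\varepsilon}(H)$.*

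(c) *For some $a>\mu$ we have $\int g_a(G+\alpha)=q\langle W_a\rangle$ and $\Psi_{q,\varepsilon}(H)\le\langle W_a\rangle^2/\langle W_a^2\rangle<1$.*

**Proof.** (a) We have $\Lambda(t)\ge q(L(t)-H)/(m(t)+\alpha t)$, with equality at the point given by A4. That point therefore maximizes the right side too. Hence it is $t_*$, and $\max\Lambda=1/\mu$. The claim on $r$ follows from

$$\int_0^tr=\frac{m(t)+\alpha t}{q}\,\bigl(1-\mu\Lambda(t)\bigr).$$

Since $g_a=a-\mu$ on $(0,t_*]$, we get $\langle W_a\omega\rangle=\mu H+(a-\mu)H=aH$.

(b) In the same way, $\langle W_a^2\rangle$ equals the numerator in (3.2). The definitions give

$$\nu W_a\ge a\nu-(G+\alpha)/q+r\,1_{(0,t_*]},\tag{A.2}$$

with equality wherever $g_a>0$. Integrating against $g$ yields $\langle W_ag\rangle\ge a\langle g\rangle-1$. Therefore $\langle W_a(f+g)\rangle\ge a-1>0$, and the Cauchy–Schwarz inequality proves (b).

(c) The function $q^{-1}\int g_a(G+\alpha)-\langle W_a\rangle$ is continuous in $a$ and equals $-\mu H$ at $a=\mu$. It is positive for large $a$, because $g_a/a\uparrow1$, $\int(G+\alpha)=\infty$ and $\langle W_a\rangle\le a$. Choose $a$ at which it vanishes. By (a) and equality in (A.2),

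$$\langle W_a^2\rangle=a\langle W_a\rangle-q^{-1}\int g_a(G+\alpha)=(a-1)\langle W_a\rangle.$$

Hence $\langle W_a\rangle^2/\langle W_a^2\rangle=\langle W_a^2\rangle/(a-1)^2\ge\Psi_{q,\varepsilon}(H)$. The left side is less than one because $W_a$ is not constant. □

**Proof of Theorem 2.** Rescale so that $z=1$. Since $f$ is a multiple of $\omega$, we have $\langle W_af\rangle=a\langle f\rangle$. By A3, the restriction of $g$ to $(0,t_*]$ is a mixture of indicators of intervals $(0,t]$ with $t\le t_*$. So $\int_0^{t_*}rg\ge0$, and Lemma A.3(b) gives the upper bound.

For the lower bound take $a$ as in Lemma A.3(c). By Lemma A.2, $g_a$ is nonincreasing with bounded support. Apply Lemma A.1 to $(\mu\omega,g_a)$, keeping $\rho_1$ fixed.

For the last assertion, note that for $\varepsilon\le\eta/2$ the supports of the functions $\omega$ lie in a fixed interval $[0,\bar t\,]$. As $\omega$ is nonincreasing, $\int_0^t\omega\nu\ge HL(t)$. Thus, for $t\le\bar t$,

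$$\Lambda(t)\le(1-H)\,qL(t)/m(t)\le(1-H)(1-G(\bar t\,)).$$

As $\varepsilon\to0$, we have $H\to\operatorname{eff}_S(0)<1$. Letting first $\varepsilon\to0$ and then $t\to\infty$ in $\Lambda(t)\ge q(L(t)-H)/(m(t)+\alpha t)$ gives $\liminf\sup_t\Lambda(t)\ge1-\operatorname{eff}_S(0)$. Since $\Lambda$ vanishes at infinity, for small $\varepsilon$ its maximum is attained beyond $\bar t$. □

### A.3. Theorems 3 and 4

Here $q=1$. The following lemma contains Hössjer's bound and extremal function [3]. We prove it in the form that we need.

**Lemma A.4.** *The minimum in (4.1) is attained at some $\xi>0$, and $H_b<1$. The function $\omega=(1+\xi U)_+$ belongs to $\mathcal X$, is nonincreasing, and is positive exactly on a bounded interval $(0,t_1)$. It satisfies*

$$\int\omega(G-b)=0,\qquad\langle\omega\rangle=\langle\omega^2\rangle=H_b.$$

*Every integrable $w\ge0$ with $\int w(G-b)\ge0$ satisfies $\langle w\rangle^2\le H_b\langle w^2\rangle$.*

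**Proof.** For every $q$,

$$\frac{1-G(t)}{\nu(t)}=q\int_0^1y^{q/2-1}e^{t(1-y)/2}\,dy.\tag{A.3}$$

For $q=1$, the derivative $U'$ has the sign of $-2\nu-(G-b)(1-t)$. If $t\le1$, then $(b-G)(1-t)\le2\nu e^{t/2}(1-t)<2\nu$ by (A.3). If $t>1$, then $(G-b)(t-1)<tG\le2\nu$ by Mills' inequality. So $U$ is strictly decreasing. It is $O(t^{-1/2})$ at zero and tends to $-\infty$ at infinity.

The function minimized in (4.1) is therefore finite, continuous and convex. It equals 1 at $\xi=0$ and tends to infinity with $\xi$. Its derivative is $2\int(1+\xi U)_+(G-b)$, which tends to $-\infty$ as $\xi\downarrow0$. Hence the minimum is less than one and is attained where $\int\omega(G-b)=0$. It follows that $\langle\omega^2\rangle=\langle\omega(1+\xi U)\rangle=\langle\omega\rangle$.

Finally, $\langle w\omega\rangle\ge\langle w(1+\xi U)\rangle\ge\langle w\rangle$, and the Cauchy–Schwarz inequality gives the last claim. □

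**Proof of Theorem 3.** We apply Lemma A.3 with $H=H_b$ and the function $\omega$ of Lemma A.4. Note that

$$(1-\omega)\nu\le\xi(b-G),\quad\text{with equality on }(0,t_1].\tag{A.4}$$

Since $(b-G)/(G+\alpha)$ is strictly increasing, so is $\Lambda$ on $(0,t_1]$. Also $\Lambda$ is eventually positive and tends to zero. Thus $\omega$ satisfies A4, and $t_1\le t_*$.

Let $f,g$ come from any pair satisfying A1–A2. We check the two hypotheses of Lemma A.3(b).

*First hypothesis.* On $(0,t_1]$ we have $r=G+\alpha-\mu\xi(b-G)$, which is decreasing. On $[t_1,t_*]$ we have $r=r_0$. By Lemma A.2, $r$ is therefore decreasing up to $\max(t_1,1+2/\mu)$ and nonpositive from there to $t_*$.

The running mean $\pi(t)=t^{-1}\int_0^tr$ is bounded and nonnegative, and $\pi(t_*)=0$. On both intervals just described, $t\pi'=r-\pi\le0$. Put $\Gamma(t)=\int_0^tg$. Condition A2 says that $tg(t)\le\Gamma(t)$. Integration by parts gives

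$$\int_0^{t_*}rg=\int_0^{t_*}(\pi+t\pi')g=\int_0^{t_*}(-\pi')(\Gamma-tg)\ge0.$$

*Second hypothesis.* We claim that $W_a\ge a+\mu\xi U$. On $(0,t_*]$ this follows from $\omega\ge1+\xi U$. The function $G+\alpha-\mu\xi(b-G)$ is decreasing, and by (A.4) its value at $t_*$ is at most $r(t_*)=0$. So beyond $t_*$ we have $M\le-\mu\xi U$, and hence $W_a\ge a-M\ge a+\mu\xi U$. Since $\langle Uf\rangle=0$ by (2.2), we get $\langle W_af\rangle\ge a\langle f\rangle$.

Lemma A.3(b) now gives the upper bound. Both $\omega$ and $g_a$ are nonincreasing with bounded support, so Lemmas A.3(c) and A.1 show that smooth pairs approach it. □

**Proof of Theorem 4.** Suppose that $\eta_2\ge\beta$. By (A.1), the functions $f$ and $g$ at $\varepsilon=0$ then satisfy $\int(f+g)(G-\beta)\ge0$. Lemma A.4 gives $\operatorname{eff}_\tau(0)\le H_\beta$, contrary to the hypothesis. Hence $\eta_2<\beta$. The same lemma gives $\operatorname{eff}_S(\varepsilon)\le H_b$, and the first claim follows from (2.3).

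Since $H_\beta<1$ for every $\beta>0$, the condition $\operatorname{eff}_\tau(0)\to1$ implies $\limsup\operatorname{eff}_\tau(\varepsilon)\le H_b$ for each $\varepsilon>0$. Now let $\varepsilon\to0$. The function $b\mapsto H_b$ is an infimum of continuous functions, so $\limsup_{b\to\eta}H_b\le H_\eta$. □

### A.4. Theorem 5

The lower bound rests on the fact that the ratio $C/D$ has to change with $\varepsilon$. If two different combinations of $w_1$ and $w_2$ are almost constant, then so is $w_1$, and this conflicts with the boundedness of $\rho_1$.

Below, $K$ denotes absolute constants and $\nu_z(t)=\nu(t/z)/z$. Since $T\ge2q$ and $(\log\nu)'=(q/t-1)/2$,

$$T\nu(T)\le2,\qquad1-L(T)\le4\nu(T),\qquad\nu(t)\le e\,\nu(t+2).\tag{A.5}$$

**Proof of the lower bound.** Suppose that $1/\operatorname{eff}_\tau(\varepsilon)-1\le\delta^2$ for all $\varepsilon<\varepsilon_0$. By (A.5), it suffices to prove

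$$\delta^2\ge T^{-9}\nu(T)/K.\tag{A.6}$$

We may assume that $\delta T^5$ is smaller than a suitable absolute constant, since otherwise (A.6) follows from $T\nu(T)\le2$. Put

$$\Delta=\frac1{4T^2},\qquad\varepsilon_1=\frac{q\Delta}2=\frac{\varepsilon_0}{8T},\qquad\varepsilon_2=\varepsilon_0-\varepsilon_1.$$

Regard $\varepsilon$ and $\alpha$ as decreasing functions of $z$ through

$$1-P(z)=(1-\eta)/(1-\varepsilon).\tag{A.7}$$

Rescale so that $\varepsilon(1)=\varepsilon_1$. Define $z_2$ by $\varepsilon(z_2)=\varepsilon_2$, and let $I=\{z:\varepsilon_1\le\varepsilon(z)<\varepsilon_0\}$.

The density $h_z$ of $z\chi^2_q$ satisfies $z\,\partial_zh_z\ge-qh_z/2$. Hence $zP'\le q(1-P)/2$, and $|z\varepsilon'(z)|\le q/2$ by (A.7). Therefore $ze^{-\Delta}\in I$ whenever $z\in(z_2,1]$.

*Step 1: the ratio $C/D$ varies.* Let $\lambda(z)=(Q-zQ'+\alpha)/(zP')$, and fix $z\in I$. By Theorem 1, the function $\lambda w_1+w_2$ has coefficient of variation at most $\delta$ under $\nu_z$. Its mean is $\lambda P'/(q\theta)$, and $\theta\ge\varepsilon_1$. So for every $\varphi$ with $\int\varphi=0$,

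$$q\Bigl|\int(\lambda(z)w_1+w_2)\varphi\Bigr|\le\frac{\delta\,\lambda(z)P'(z)}{\varepsilon_1}\Bigl(\int\frac{\varphi^2}{\nu_z}\Bigr)^{1/2}.\tag{A.8}$$

Take $\varphi_z=z\,\partial_z\nu_z=\nu_z\,(t/z-q-2)/2$. Then $\int\varphi_z^2/\nu_z=(q+2)/2\le T$, and by (A.1)

$$z|\lambda P''+Q''|\le\delta\sqrt T\,\lambda P'/\varepsilon_1\le\lambda P'/2.$$

Differentiating $\lambda zP'=Q-zQ'+\alpha$ and using $\alpha'<0$, we obtain

$$z\lambda'P'=\alpha'-\lambda P'-z(\lambda P''+Q'')\le-\lambda P'/2.$$

Thus $z\lambda'/\lambda\le-1/2$ on $I$.

*Step 2: $w_1$ is almost constant.* Let $z\in(z_2,1]$ and $y=ze^{-\Delta}$. By Step 1, $\lambda(y)-\lambda(z)\ge\lambda(y)\Delta/3$. The form of the gamma density gives $\nu_y\le2\nu_z$ and $\nu_z(t)\le e^{\Delta t/z}\nu_y(t)$. In particular $P'(y)\le2P'(z)$.

Apply (A.8) at $y$ and at $z$ with the same $\varphi$, and subtract to eliminate $w_2$. This gives

$$q\Bigl|\int w_1\varphi\Bigr|\le\frac{K\delta T^4}{q}P'(z)\,\|\varphi\|_z,\qquad\|\varphi\|_z^2=\int\frac{\varphi^2e^{\Delta t/z}}{\nu_z}.\tag{A.9}$$

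*Step 3: an upper bound for $1-P(1)$.* If $X\sim\chi^2_{q+2}$, then $Ee^{2\Delta X}\le2$ and $E(X-q-2)^4\le Kq^2$. Hence $\|\varphi_z\|_z^2\le Kq$, and (A.9) gives

$$|zP''|\le K\delta T^4P'\le P'/(4T)\quad\text{on }(z_2,1].$$

Consequently $P'(z)\le P'(1)z^{-1/(4T)}$ on this interval. With $\kappa=1-1/(4T)$, integration yields $P(1)-P(z_2)\le P'(1)/\kappa$. By (A.7),

$$\frac{1-P(1)}{P(1)-P(z_2)}=\frac{1-\varepsilon_2}{\varepsilon_2-\varepsilon_1}\le\frac1{\kappa\varepsilon_0}-1.$$

Therefore

$$\frac{q(1-P(1))}{P'(1)}\le\frac T{\kappa^2}-q\le T+1-q.\tag{A.10}$$

*Step 4: a lower bound for $1-P(1)$.* Let

$$J=\int_0^{T+2}(1-G)\ge T+2-q,\qquad\varphi=(1-G)1_{(0,T+2]}-J\nu.$$

Then $\int\varphi=0$, and by (A.1)

$$1-P(1)=\int w_1(1-G)\ge\int w_1\varphi+JP'(1)/q.$$

Comparison with (A.10) shows that $q|\int w_1\varphi|\ge P'(1)$.

By (A.3), $(1-G)/\nu$ is increasing, so $(1-G)^2/\nu\le1/\nu(T+2)$ on $(0,T+2]$. Using $J\le T+2$ and (A.5),

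$$\|\varphi\|_1^2\le K\bigl(T/\nu(T)+T^2\bigr)\le KT/\nu(T).$$

Now (A.9) at $z=1$ gives $1\le K\delta T^4(T/\nu(T))^{1/2}$, which is (A.6). □

**Proof of the upper bound.** If $T<8$, then $1-L(T)\ge\Pr(\chi_4^2>8)=5e^{-4}>1/11$, and there is nothing to prove.

Let $T\ge8$ and $c=T-2$, so that $c-q\ge T/4$. The inequality $(x-a)_+\le x^2/(4a)$ for $a>0$ gives

$$m(c)=q-E(\chi^2_q-c)_+>q-\frac{q}{2(c-q)}\ge\varepsilon_0c.$$

Put $b_0=(\eta-\varepsilon_0)/(1-\varepsilon_0)$, so that $b_0+(1-b_0)\varepsilon_0=\eta$. If $b_0=0$, take $j=0$. Otherwise take $j\in(0,b_0)$ close to $b_0$. In both cases we can ensure that

$$j+(1-j)\,m(c)/c>\eta.\tag{A.11}$$

Fix a small $\delta>0$. Let $\zeta$ be infinitely differentiable, strictly decreasing on $[0,1]$ and zero afterwards, with $\zeta(0)=1$ and $\zeta(1-\delta)\ge1-\delta$. Its normalized primitive $R(t)=\int_0^t\zeta/\int\zeta$ is concave, so $R(t)\ge\min(t,1)$. For $\gamma>0$ define

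$$I_\gamma=\int\frac{\zeta(t)}{t+\gamma}\,dt,\qquad k_\gamma(t)=\frac{\zeta(t)}{I_\gamma\,(t+\gamma)},\qquad w_1=w_2=jk_\gamma+(1-j)R'.$$

These weights define a smooth pair. As $\gamma\to0$, we have $I_\gamma\to\infty$ and the density $k_\gamma$ concentrates at zero. Since $q\ge2$,

$$\int k_\gamma^2\,t^{q/2}\,dt\le1/I_\gamma\to0.\tag{A.12}$$

This is the classical logarithmic cutoff used to show that a point has zero capacity in dimension at least two.

As $\gamma\to0$, $P(z)$ tends to $j+(1-j)ER(z\chi^2_q)$, and it never exceeds this limit. By (A.11), for small $\gamma$ we have $P(1/c)>\eta$, so $z<1/c$ for every $\varepsilon$.

If $j>0$, the inequality $j<b_0$ also keeps $z$ bounded away from zero, uniformly in $\gamma$ and in $\varepsilon<\varepsilon_0$. By (A.12), the term $jk_\gamma$ then tends to zero in $L^2(\nu_z)$, uniformly over these $z$. If $j=0$, this term is absent. In both cases, uniformly in $\varepsilon<\varepsilon_0$,

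$$\operatorname{eff}_\tau(\varepsilon)=\frac{(\int\zeta\nu_z)^2}{\int\zeta^2\nu_z}+o(1)\ge\int\zeta\nu_z+o(1)\ge(1-\delta)L((1-\delta)c)+o(1).$$

Let $\gamma\to0$ and then $\delta\to0$. By (A.5),

$$\ell_q(\varepsilon_0)\le1-L(T-2)\le e\,(1-L(T)).\qquad\square$$
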